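\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{The Value of Overlap in Multi-Batch Methods\\ for Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-batch method passes through a shuffled training set in batches of size $b$, and lets consecutive batches share a fraction $o$ of their examples. We determine what this overlap is worth. To find an $\eps$-stationary point of an average of $n$ nonconvex $L$-smooth functions with initial gap $\Delta$, every randomized first-order method needs on the order of
\[
\frac nb+\frac{L\Delta}{\eps^2}\Big(1+\frac{\min\{n^{2/3},\,n^{1/2}o^{-1/4}\}}{b}\Big)
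\]
batch evaluations. A variance-reduced multi-batch method attains this bound up to a constant, under a uniform convergence condition that holds for our hard instances and for all smooth losses of linear predictors. The case $o=0$ shows that no algorithm beats the factor $n^{2/3}$ under random reshuffling. Batches created by random node failures behave differently: their accidental overlaps bring the factor down to $\sqrt{n\log n}$. Consequently, when the best algorithm is used for each, sampling with replacement is polynomially faster than reshuffling.
\end{abstract}

\section{Introduction}

Training a model on $n$ examples leads to the problem
\begin{equation}\label{eq:obj}
\min_{w\in\R^d}F(w)=\frac1n\sum_{j=1}^nf_j(w),
\end{equation}
where the losses $f_j$ are smooth but need not be convex. Suppose that their gradients are $L$-Lipschitz and that $F$ can decrease by at most $\Delta$. Gradient descent finds a point with $\|\nabla F\|\le\eps$ in $O(T)$ steps, where
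\[
T=L\Delta/\eps^2,
\]
and this is optimal \cite{carmon}. Each step costs $n$ component gradients. Variance reduction lowers the total cost to $O(n+n^{2/3}T)$ for SAGA \cite{saga,reddi}, and to $O(n+n^{1/2}T)$ for SPIDER and PAGE \cite{spider,page}. The last bound is optimal when the algorithm may evaluate any example at any time \cite{spider,peng}.

The methods that attain it evaluate each sampled example at two points. Training systems, on the other hand, usually shuffle the data and visit each example once per pass. Less is known about this form of access. Lower bounds for reshuffling concern particular algorithms such as SGD \cite{safran}. For variance reduction with reshuffling, the nonconvex guarantee of \cite{malinovsky} is $O(nT)$, the same as for gradient descent. A similar gap appears when examples are replaced by nodes that participate at random. There the factor is $n^{2/3}$ for methods that use no two-point differences, and $n^{1/2}$ for methods that do \cite{cheng,zerosarah,jiang}.

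{\bf Overlapping Batches.} Berahas, Nocedal and Tak\'a\v{c} \cite{bnt} proposed an intermediate form of access. Their multi-batch L-BFGS method keeps the shuffled passes, but lets consecutive batches overlap, and it takes gradient differences on the shared examples only. They use the same device in a distributed setting, where the overlap consists of the nodes that answer twice in a row. They caution against very small overlaps, and observe little sensitivity to the overlap otherwise. Their analysis does not quantify either statement. It assumes independent batches, and it gives convergence to a neighborhood, with bounds in which the size of the overlap does not appear. This leaves open how much overlap is needed, and what can be gained from it.

{\bf Contributions.} We show that the effect of an overlap fraction $o$ is described by the quantity
\begin{equation}\label{eq:psi}
\Psi=\min\{n^{2/3},\ n^{1/2}o^{-1/4}\}.
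\end{equation}
Our main result (Theorem~\ref{thm:lower}) is that every method needs $\Omega(n/b+T(1+\Psi/b))$ batches of size $b$. This remains true if the method chooses the order of the examples and decides which of them to repeat. Theorem~\ref{thm:shuffle} gives a matching upper bound, with no logarithmic loss, under a uniform convergence assumption that the hard instances also satisfy. For random node failures we construct an estimator that uses the overlaps at all time lags and achieves the factor $\sqrt{n\log n}$ (Theorem~\ref{thm:fault}). The two settings of \cite{bnt} therefore have polynomially different complexities.

\section{The Variance-Reduced Multi-Batch Method}

For a set $S$ of examples, $F^S$ denotes the average of the $f_j$ over $j\in S$. In one \emph{round}, a method chooses a point $w$ and receives $f_j(w)$ and $\nabla f_j(w)$, labeled by $j$, for every $j$ in the current batch. We count rounds, and place no limit on memory or other computation.

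Fix a batch size $1\le b\le n$ and an overlap size $0\le m\le b/2$, and let $o=m/b$. We use the first sampling strategy of \cite{bnt}, which we call \emph{shuffled sampling}. Each epoch starts with a new uniformly random ordering of the examples. Its batches are windows of $b$ consecutive positions, starting at positions $1,\ 1+(b-m),\ 1+2(b-m),\dots$, until the data are exhausted. The last window may be shorter. An epoch has between $n/b$ and $3n/b$ rounds, and two of its batches intersect only if they are consecutive. For $m=0$ this is random reshuffling.

\subsection{Specification of the Method}

Algorithm~\ref{alg} alternates between two kinds of epochs. The first is spent at one point and yields the exact gradient there. The second takes $K$ steps of length $\eta$. The difference $y_k$ computed on the overlap can serve as a curvature pair for the matrix $H_k$, as in \cite{bnt}. Here it also carries the gradient estimate from one iterate to the next:
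\begin{equation}\label{eq:rec}
g_k=(1-\beta)(g_{k-1}+y_k)+\beta\big[\nabla F(w_0)+\nabla F^{S_k}(w_k)-\nabla F^{S_k}(w_0)\big].
\end{equation}
This recursion combines the SARAH \cite{sarah} and SVRG \cite{svrg} estimators, and such combinations are known \cite{storm,zerosarah,jiang}. What we add is the balance between two unequal samples, and an analysis for sampling without replacement.

\begin{algorithm}[h]
\caption{Variance-Reduced Multi-Batch Method (one cycle)}\label{alg}
{\bf Input:} $w_0$ (current point), $\eta$ (step length), $K$ (steps), $G$ (pairs of batches per step), $\beta$ (weight).
\begin{algorithmic}[1]
\State Spend one epoch at $w_0$, store all $\nabla f_j(w_0)$, and set $g_0=\nabla F(w_0)$
\For{$k=1,\dots,K$} \Comment{During the next epoch}
\State $w_k=w_{k-1}-\eta H_{k-1}g_{k-1}/\|H_{k-1}g_{k-1}\|$ \Comment{No move if $g_{k-1}=0$}
\If{$k<K$}
\State Evaluate the next $2G$ batches alternately at $w_{k-1}$ and at $w_k$
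\State Let $S_k$ be the union of the $G$ batches evaluated at $w_k$
\State Let $O_k$ be the union of their overlaps with the batches just before them
\State $y_k=\nabla F^{O_k}(w_k)-\nabla F^{O_k}(w_{k-1})$ \Comment{$y_k=0$ if $m=0$}
\State Compute $g_k$ by \eqref{eq:rec} and choose $H_k$
\EndIf
\EndFor
\State Let the rest of the epoch pass, and start the next cycle from $w_K$
\end{algorithmic}
\end{algorithm}

\subsection{Samples Generated by Faults}\label{sec:faults}

In the second setting, $f_j$ is held by node $j$. In each round the master broadcasts one point, and each node answers independently with a known probability $\pi$. The expected batch size is $n\pi$, and the expected overlap of two batches is $n\pi^2$, \emph{however far apart they are in time}. We want to use all of these overlaps. The obstacle is that the iterates depend on the earlier batches, so a difference taken on an overlap is in general biased. We remove this dependence by leaving half of the answers unread until they are needed.

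The master first broadcasts $w_0$ until every node has answered, which takes $O(\log(2n)/\pi)$ rounds in expectation. In round $k\ge1$ it broadcasts $w_k$ and marks each answer as \emph{open} or \emph{sealed} by a fair coin. A sealed answer, including the fact that it arrived, is not used until the next open answer from the same node.

Let $\theta=\pi/2$ and $\theta'=\theta/(1-\theta)$. Write $C_{jk}$ and $(1-C_{jk})I_{jk}$ for the indicators of an open and of a sealed answer. Here the $C_{jk}$ and $I_{jk}$ are independent Bernoulli variables with means $\theta$ and $\theta'$. Let $\tau_j(k)$ be the last round up to $k$ with an open answer from node $j$, or $0$ if there is none, and let $g_j(k)=\nabla f_j(w_k)$. For $u\ge1$, $t=\tau_j(u-1)$ and any integer $s<u$, set
\[
Y_j(s,u)=\frac{C_{ju}}{\theta}\times
\begin{cases}(I_{js}/\theta')\,[g_j(u)-g_j(s)]&\text{if }s>t,\\ g_j(u)-g_j(t)&\text{if }s\le t.\end{cases}
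\]
This vector is available in round $u$. With the weights $\omega(a,r)=\frac{4(a+1)}{r(r+1)(r+2)}$, the method is
\begin{align}
\hat g_k&=\frac1n\sum_{j=1}^n\Big[g_j(\tau_j(k))+\sum_{u=1}^k(1-\theta)^{k-u+1}\sum_{s<u}\omega(k-u,k-s)\,Y_j(s,u)\Big],\label{eq:est}\\
w_{k+1}&=w_k-\alpha H_k\hat g_k.\label{eq:step}
\end{align}
The first term in \eqref{eq:est} is the table of stale gradients used by SAGA. The second brings the table up to date, using mostly short lags for the recent past and long lags for the distant past.

\section{Convergence Analysis}

We analyze the two methods under the following assumptions. All proofs are in Appendix~\ref{app}.

\medskip\noindent{\bf Assumptions A.}
{\itshape
\begin{enumerate}
\item Each $\nabla f_j$ is $L$-Lipschitz continuous.
\item The value of $F$ at the starting point exceeds $\inf F$ by at most $\Delta$.
\item There is a constant $\kappa\ge1$ such that, for all $\bar w\in\R^d$ and $\rho>0$,
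\[
\E\sup_{\|w-\bar w\|\le\rho}\Big\|\sum_{j=1}^n\sigma_j\big[\nabla f_j(w)-\nabla f_j(\bar w)\big]\Big\|\le\kappa\sqrt n\,L\rho,
\]
where the $\sigma_j$ are independent uniform signs.
\item The matrix $H_k$ is symmetric, is determined by the data that the method has used so far, and satisfies $\mu_1I\preceq H_k\preceq\mu_2I$ with $\mu_1>0$. We write $\gamma=\mu_1/\mu_2$.
\end{enumerate}}

For a single point $w$, the inequality in A.3 follows from A.1 with $\kappa=1$. The assumption asks that it hold uniformly on a ball. It holds with $\kappa=4$, in every dimension, for regularized losses of linear predictors, convex or not (Appendix~\ref{app:glm}; compare \cite{foster}). Shamir \cite{shamir} used uniform convergence to analyze sampling without replacement in convex problems, and we use it for the same purpose.

Assumption A.4 holds with $\gamma=1$ for $H_k=I$. By \cite[Lemma 3.3]{bnt}, it holds with some $\gamma>0$ for L-BFGS, provided a pair $(s,y)$ is accepted only when $y^Ts/\|s\|^2$ exceeds a fixed positive threshold.

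\subsection{Shuffled case}

We run Algorithm~\ref{alg} with
\begin{equation}\label{eq:par}
K=\max\Big\{1,\Big\lfloor\min\Big\{\frac n\Psi,\frac n{4b},\frac{\sqrt n}\kappa\Big\}\Big\rfloor\Big\},\qquad
G=\Big\lfloor\frac n{4Kb}\Big\rfloor,\qquad
\beta=\frac1{\min\{K,\max\{1,Gm\}\}}.
\end{equation}
The first result says that, throughout a cycle, the error in $g_k$ is comparable to the change that a single step can cause in the gradient.

\begin{lemma}\label{lem:shuffle}
Under Assumptions A.1, A.3 and A.4, with shuffled sampling and the parameters \eqref{eq:par},
\[
\E\|g_k-\nabla F(w_k)\|\le29L\eta\qquad\text{for }k=0,\dots,K-1.
\]
\end{lemma}

\begin{theorem}\label{thm:shuffle}
Suppose that Assumptions A.1--A.4 hold. Run $\lceil236T/(\gamma^2K)\rceil$ cycles of Algorithm~\ref{alg} with the parameters \eqref{eq:par} and $\eta=\gamma\eps/(118L)$. Let $\hat w$ be the starting point of a uniformly chosen step. Then $\E\|\nabla F(\hat w)\|\le\eps$, and the number of rounds is
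\[
O\Big(\frac nb+\frac T{\gamma^2}\Big(1+\frac{\Psi+\kappa\sqrt n}b\Big)\Big).
\]
\end{theorem}

Since $\Psi\ge\sqrt n$, the term $\kappa\sqrt n$ can be dropped when $\kappa$ is bounded. For $o=0$ it can be dropped whenever $\kappa\le n^{1/6}$. Without A.3, a smaller choice of $K$ still gives $O(n+n^{3/4}T)$ evaluations for random reshuffling with $b=1$ (Appendix~\ref{app:thmshuffle}).

\subsection{Fault-tolerant case}

Assumption A.3 is not needed in this setting. Define $V>0$ by
\[
V^2=\frac{16\,(4+\log(2/\pi))}{n\pi^2}.
\]

\begin{lemma}\label{lem:fault}
Under Assumptions A.1 and A.4, the estimator \eqref{eq:est} satisfies, for every $N$,
\[
\sum_{k=0}^N\E\|\hat g_k-\nabla F(w_k)\|^2\le V^2L^2\sum_{k=1}^N\E\|w_k-w_{k-1}\|^2.
\]
\end{lemma}

\begin{theorem}\label{thm:fault}
Suppose that Assumptions A.1, A.2 and A.4 hold, and let $\alpha=1/(\mu_2L(1+V))$. Then the iterates \eqref{eq:step} satisfy, for every $N\ge1$,
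\[
\frac1N\sum_{k=0}^{N-1}\E\|\nabla F(w_k)\|^2\le\frac{2(1+V)L\Delta}{\gamma N}.
\]
\end{theorem}

The step length is fixed, and yet the bound tends to zero. Once the expected overlap $n\pi^2$ reaches $\log(2n)$, the rate is that of the method without faults, up to a constant. The lower bounds of $\Omega(T)$ rounds \cite{carmon} and $\Omega(n+\sqrt n\,T)$ evaluations \cite{peng} show that only the logarithms could be improved when $\gamma=1$.

\section{Lower Bounds}

We prove the lower bound for a class of schedules that is wider than shuffled sampling. A schedule is \emph{admissible} if its rounds are divided into epochs of at least $n/b$ rounds, each batch has at most $b$ examples, and at most $2m$ of these occur in another batch of the same epoch. The method may choose the batches adaptively.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,T_0>0$ with the following property. Let $1\le b\le n$, $0\le m\le b/2$ and $T=L\Delta/\eps^2\ge T_0$. Consider any randomized method that follows an admissible schedule and returns a point $\hat w$ after at most
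\[
c\,\Big[\frac nb+T\Big(1+\frac\Psi b\Big)\Big]
\]
rounds. Then there is a problem \eqref{eq:obj}, in some finite dimension, that satisfies Assumptions A.1--A.3 with $\kappa=1$ and on which $\E\|\nabla F(\hat w)\|>\eps$.
\end{theorem}

As in \cite{carmon,arjevani}, the hard function is a chain of locks whose keys must be found in order. As in \cite{peng}, each component holds only weak information about each key. The new feature is noise at two scales. Every example sees a key through a small noise that belongs to that key, and through a large noise that is shared by a long run of keys. Evaluating an example twice cancels the large noise, and this is the benefit of the overlap. A method could also try to measure the large noise one epoch in advance. We prevent this by switching it on only at the end of a long move in a hidden direction.

\begin{corollary}\label{cor}
For fixed $\kappa$ and $T\ge T_0$, the optimal worst-case number of rounds for shuffled sampling under Assumptions A.1--A.3 is
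\[
\Theta\Big(\frac nb+T\Big(1+\frac{\min\{n^{2/3},\,n^{1/2}o^{-1/4}\}}b\Big)\Big).
\]
In particular, for $T\ge n/b$, the full-batch complexity $O(T)$ is attainable if and only if
\[
b^3(1+m)=\Omega(n^2).
\]
\end{corollary}

The first statement combines Theorems~\ref{thm:shuffle} and~\ref{thm:lower}, with $H_k=I$. The second holds because $\Psi\le b$ is equivalent to $b^3\max\{1,m\}\ge n^2$.

Thus an overlap fraction below $n^{-2/3}$ is worth only a constant factor. Above that level the cost depends on the fourth root of $o$, so halving the overlap increases $\Psi$ by at most $19\%$. Moreover, no admissible schedule improves on the overlapping windows of \cite{bnt} by more than a constant factor.

We can also compare the two standard ways of drawing one example at a time. Under reshuffling, Theorem~\ref{thm:lower} with $b=1$ and $m=0$ shows that every method needs
\[
\Omega(n+n^{2/3}T)
\]
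evaluations. Under sampling with replacement, group a Poisson number of draws with mean $\sqrt n$ into one round. Each example then appears independently with probability $\pi=1-e^{-1/\sqrt n}$, so by Theorem~\ref{thm:fault}
\[
O\big(n\log n+\sqrt{n\log n}\;T\big)
\]
evaluations suffice in expectation. Neither statement requires Assumption A.3.

\section{Conclusion}

We have determined the worst-case complexity of nonconvex optimization with shuffled, overlapping batches, as a function of the batch size and the overlap. As the overlap grows, the dependence on the number of examples moves from $n^{2/3}$ to $n^{1/2}$. Random faults supply enough overlap by themselves to come within logarithmic factors of $n^{1/2}$.

Some questions remain. Without Assumption A.3, we only know that the factor for random reshuffling lies between $n^{2/3}$ and $n^{3/4}$. We do not know whether the logarithm in Theorem~\ref{thm:fault} is necessary. The hard instances are high-dimensional and are not losses of linear predictors, so that subclass may be easier. Finally, our upper bounds allow L-BFGS matrices, but they do not show a gain from using them.

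{\small
\begin{thebibliography}{99}
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199, 2023.
\bibitem{bayati} M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Transactions on Information Theory}, 57, 2011.
\bibitem{bnt} A. S. Berahas, J. Nocedal, and M. Tak\'a\v{c}. A multi-batch L-BFGS method for machine learning. In \emph{NIPS}, 2016. arXiv:1605.06049.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.
\bibitem{cheng} Z. Cheng, X. Huang, P. Wu, and K. Yuan. Momentum benefits non-IID federated learning simply and provably. In \emph{ICLR}, 2024.
\bibitem{storm} A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. In \emph{NeurIPS}, 2019.
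\bibitem{saga} A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. In \emph{NIPS}, 2014.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In \emph{NeurIPS}, 2018.
\bibitem{foster} D. J. Foster, A. Sekhari, and K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. In \emph{NeurIPS}, 2018.
\bibitem{jiang} X. Jiang, A. Rodomanov, and S. U. Stich. Non-convex federated optimization under cost-aware client selection. arXiv:2512.05327, 2025.
\bibitem{svrg} R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{NIPS}, 2013.
\bibitem{lt} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
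\bibitem{page} Z. Li, H. Bao, X. Zhang, and P. Richt\'arik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. In \emph{ICML}, 2021.
\bibitem{zerosarah} Z. Li, S. Hanzely, and P. Richt\'arik. ZeroSARAH: Efficient nonconvex finite-sum optimization with zero full gradient computation. arXiv:2103.01447, 2021.
\bibitem{malinovsky} G. Malinovsky, A. Sailanbayev, and P. Richt\'arik. Random reshuffling with variance reduction: New analysis and better rates. In \emph{UAI}, 2023.
\bibitem{sarah} L. M. Nguyen, J. Liu, K. Scheinberg, and M. Tak\'a\v{c}. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In \emph{ICML}, 2017.
\bibitem{peng} Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
\bibitem{reddi} S. J. Reddi, S. Sra, B. P\'oczos, and A. Smola. Fast incremental method for smooth nonconvex optimization. In \emph{IEEE CDC}, 2016.
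\bibitem{safran} I. Safran and O. Shamir. How good is SGD with random shuffling? In \emph{COLT}, 2020.
\bibitem{shamir} O. Shamir. Without-replacement sampling for stochastic gradient methods. In \emph{NIPS}, 2016.
\end{thebibliography}}

\appendix
\section{Proofs and Technical Results}\label{app}

\subsection{Assumption A.3 for Linear Predictors}\label{app:glm}

Let $f_j(w)=\ell_j(x_j^Tw)+r(w)$, where $\|x_j\|=1$ after absorbing its length into $\ell_j$. Suppose that $\ell_j'$ is $L_1$-Lipschitz, that $\nabla r$ is $L_2$-Lipschitz, and that $L=L_1+L_2$. The regularizer contributes at most $\sqrt nL_2\rho$ to the left side of A.3. For the losses, rescale so that $L_1=\rho=1$. Their contribution is $\E\sup\sum_j\sigma_ja_jc_j$, where
\[
a_j=\ell_j'(x_j^Tw)-\ell_j'(x_j^T\bar w),\qquad c_j=x_j^Tu,
\]
and the supremum is over $\|w-\bar w\|\le1$ and $\|u\|\le1$.

The contraction inequality \cite{lt} states that $\E\sup_t\sum_j\sigma_j\psi_j(t_j)\le\E\sup_t\sum_j\sigma_jt_j$ for $1$-Lipschitz functions $\psi_j$ and any bounded set of vectors $t$. Hence $\E\sup\sum_j\sigma_ja_j$ and $\E\sup\sum_j\sigma_jc_j$ are at most $\E\|\sum_j\sigma_jx_j\|\le\sqrt n$. Now $a_jc_j=\frac14(a_j+c_j)^2-\frac14(a_j-c_j)^2$, and $t^2/4$ is $1$-Lipschitz on $[-2,2]$. A second application gives the bound $4\sqrt n$, so A.3 holds with $\kappa=4$.

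\subsection{Proof of Lemma~\ref{lem:shuffle} (Shuffled Case)}

Condition on everything before the second epoch of the cycle. The error is zero for $k=0$, so assume $K\ge2$. Then $n\ge8$ and $G\ge1$. Put $B=Gb$ and $M=Gm=oB$, so that
\[
\frac n{8K}\le B\le\frac n{4K}.
\]
All batches that are used lie in the first half of the ordering, and the sets $S_k$ are disjoint. Let $R_k$ be the complement of $S_1\cup\dots\cup S_k$, so that $|R_k|\ge3n/4$. Given the sets $S_i$ and $O_i$ for $i<k$, the point $w_k$ is determined, and $S_k$ and $O_k$ are uniform subsets of $R_{k-1}$ of sizes $B$ and $M$.

Let $h_j(w)=\nabla f_j(w)-\nabla f_j(w_0)$, and let $h^S$ be the average over $j\in S$. We split the error as
\begin{equation}\label{eq:split}
g_k-\nabla F(w_k)=u_k+\big[h^{R_k}(w_k)-h^{R_0}(w_k)\big],\qquad u_k=g_k-\nabla F(w_0)-h^{R_k}(w_k).
\end{equation}

\emph{The first term.} The vectors
\[
\xi_k=y_k-h^{R_{k-1}}(w_k)+h^{R_{k-1}}(w_{k-1}),\qquad\xi_k'=h^{S_k}(w_k)-h^{R_{k-1}}(w_k)
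\]
have conditional mean zero. Their conditional second moments are at most $L^2\eta^2/M$ and $L^2K^2\eta^2/B$, respectively. (If $M=0$, then $\beta=1$ and the terms with $\xi_k$ are absent.) Since $h^{R_k}(w_k)=h^{R_{k-1}}(w_k)-(B/|R_k|)\xi_k'$, the recursion \eqref{eq:rec} becomes
\[
u_k=(1-\beta)(u_{k-1}+\xi_k)+\big(\beta+B/|R_k|\big)\xi_k',\qquad u_0=0.
\]
As $B/|R_k|\le1/K\le\beta$, it follows that
\[
\E\|u_k\|^2\le(1-\beta)\E\|u_{k-1}\|^2+L^2\eta^2\Big(\frac2M+\frac{8\beta^2K^2}B\Big),
\]
and hence
\[
\E\|u_k\|^2\le L^2\eta^2\Big(\frac2{\beta M}+\frac{8\beta K^2}B\Big).
\]
We have $\beta M\ge1$ when $M\ge1$. Furthermore $K\le n/\Psi=\max\{n^{1/3},n^{1/2}o^{1/4}\}\le\sqrt n$, so
\[
\frac{\beta K^2}B=\max\Big\{\frac KB,\ \min\Big\{\frac{K^2}B,\frac{K^2}{oB^2}\Big\}\Big\}
\le\max\Big\{\frac{8K^2}n,\ \min\Big\{\frac{8K^3}n,\frac{64K^4}{on^2}\Big\}\Big\}\le64.
\]
Therefore $\E\|u_k\|\le\sqrt{514}\,L\eta\le23L\eta$.

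\emph{The second term.} Let $\tilde h_j=h_j-h^{R_0}$, and let $\|\cdot\|_*$ be the supremum norm over the ball $\|w-w_0\|\le K\eta$. The second term in \eqref{eq:split} has norm at most $\frac4{3n}\|\sum_{j\in U}\tilde h_j\|_*$, where $U=S_1\cup\dots\cup S_k$ is a uniform subset of size $p=kB$.

Realize $U$ as the first $p$ elements of a random ordering. Let $U'$ consist of its first $p'$ elements, where $p'\sim\mathrm{Bin}(n,\frac12)$ is independent. Because $\sum_j\tilde h_j=0$,
\[
\E\Big[\sum_{j\in U'}\tilde h_j\ \Big|\ U,p'\Big]=\min\Big\{\frac{p'}p,\frac{n-p'}{n-p}\Big\}\sum_{j\in U}\tilde h_j.
\]
The factor is at least $\min\{p',n-p'\}/n$, whose mean is at least $\frac12-\frac1{2\sqrt n}\ge\frac14$. Also $\sum_{j\in U'}\tilde h_j=\frac12\sum_j\sigma_j\tilde h_j$ with independent uniform signs. By Jensen's inequality, A.1 and A.3,
\[
\E\Big\|\sum_{j\in U}\tilde h_j\Big\|_*\le2\,\E\Big\|\sum_j\sigma_j\tilde h_j\Big\|_*\le2(\kappa+1)\sqrt n\,LK\eta.
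\]
Since $\kappa\ge1$ and $K\le\sqrt n/\kappa$, the second term has expected norm at most $\frac{16}3L\eta$. Adding the two bounds proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:shuffle} (Shuffled Case)}\label{app:thmshuffle}

By A.4, $g_k^TH_kg_k\ge\gamma\|g_k\|\,\|H_kg_k\|$. With $e_k=g_k-\nabla F(w_k)$, smoothness gives
\begin{align*}
F(w_{k+1})&\le F(w_k)-\gamma\eta\|g_k\|+\eta\|e_k\|+\tfrac12L\eta^2\\
&\le F(w_k)-\gamma\eta\|\nabla F(w_k)\|+2\eta\|e_k\|+\tfrac12L\eta^2.
\end{align*}
Sum over all $N\ge236T/\gamma^2$ steps and apply Lemma~\ref{lem:shuffle}:
\[
\E\|\nabla F(\hat w)\|\le\frac\Delta{\gamma\eta N}+\frac{59L\eta}\gamma\le\eps.
\]
A cycle has at most $6n/b$ rounds, and $1/K\le2\max\{\Psi,4b,\kappa\sqrt n\}/n$. This gives the stated count. \qed

\medskip
For the claim made without A.3, take $b=1$, $m=0$, $\beta=1$, $H_k=I$, $K=\max\{1,\lfloor n^{1/4}/2\rfloor\}$ and $G=K^2$. If $K\ge2$, then $B\le n/(4K)$ and $\beta K^2/B=1$, so the bound on $u_k$ still holds. By the triangle inequality, the second term in \eqref{eq:split} has norm at most $\frac4{3n}K^3\cdot2LK\eta\le L\eta$. The argument above then gives $O(n+nT/K)=O(n+n^{3/4}T)$ rounds.

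\subsection{Proof of Lemma~\ref{lem:fault} (Fault-Tolerant Case)}

\emph{The weights.} Let $\nu_0$ be the point mass at $0$. For $a\ge1$ let
\[
\nu_a(r)=\frac{2a(a+1)}{r(r+1)(r+2)},\qquad r\ge a.
\]
By telescoping, $\nu_a$ is a probability distribution with mean $2a$. For $r>a$ we have $\omega(a,r)=\nu_{a+1}(r)-\nu_a(r)$. These facts and the inequality $4(a+1)(r-a)\le(r+1)^2$ give
\begin{equation}\label{eq:w}
\sum_{r>a}\omega(a,r)=\nu_a(a),\qquad\sum_{r>a}\omega(a,r)(r-a)=2,\qquad\omega(a,r)(r-a)\le\frac1{a+1}.
\end{equation}

\emph{A martingale.} Let $\mathcal F_u$ be generated by all $C_{js}$ with $s\le u$ and all $I_{js}$ with $s<\tau_j(u)$. Then $w_u$ is $\mathcal F_{u-1}$-measurable. Given $\mathcal F_{u-1}$, the variables $C_{ju}$ and $I_{js}$ with $\tau_j(u-1)<s<u$ are still independent, with their original laws. Write $\E_{u-1}$ for this conditional expectation.

Fix $k$ and a node $j$, and drop the index $j$. For $0\le u\le k$ put $a=k-u$ and
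\[
Z_u=(1-\theta)^a\sum_{r\ge a}\nu_a(r)\big[g(\max\{k-r,\tau(u)\})-g(\tau(u))\big].
\]
Then $Z_0=0$ and $Z_k=g(k)-g(\tau(k))$. Let $A_u$ be the term with index $u$ in \eqref{eq:est}. The bracket in \eqref{eq:est}, minus $g(k)$, equals
\begin{equation}\label{eq:mart}
\sum_{u=1}^k(A_u-Z_u+Z_{u-1}).
\end{equation}
For a given $u$, let $t=\tau(u-1)$ and $x_r=g(\max\{k-r,t\})-g(t)$ for $r\ge a$. These vectors are $\mathcal F_{u-1}$-measurable, and
\[
Z_u=(1-C_u)(1-\theta)^a\sum_r\nu_a(r)x_r,\qquad Z_{u-1}=(1-\theta)^{a+1}\sum_r\nu_{a+1}(r)x_r.
\]
By the first identity in \eqref{eq:w},
\[
\E_{u-1}A_u=(1-\theta)^{a+1}\sum_{r>a}\omega(a,r)(x_a-x_r)=\E_{u-1}Z_u-Z_{u-1}.
\]
The terms of \eqref{eq:mart} are thus martingale differences. For the same $u$ and different nodes they are conditionally independent. Hence all of them are orthogonal in mean square. Each has conditional second moment at most $2\E_{u-1}\|A_u\|^2+2\E_{u-1}\|Z_u-\E_{u-1}Z_u\|^2$.

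\emph{The variance.} Let $\delta_l=\|g(l)-g(l-1)\|$ for $l\ge1$, let $\delta_l=0$ for $l\le0$, and put $\mathcal E=\sum_{l\le N}\E\delta_l^2$. Let $\bar\delta_{a,r,k}$ be the average of $\delta_l$ over $k-r<l\le k-a$. Then $\|x_a-x_r\|\le(r-a)\bar\delta_{a,r,k}$ and $\sum_{k\le N}\E\bar\delta_{a,r,k}^2\le\mathcal E$. The variables $I_s/\theta'$ have variance at most $1/\theta$. By \eqref{eq:w} and the Cauchy--Schwarz inequality,
\begin{align*}
\E_{u-1}\|A_u\|^2&\le\frac{(1-\theta)^{a+1}}\theta\Big[\Big\|\sum_{r>a}\omega(a,r)(x_a-x_r)\Big\|^2+\frac1\theta\sum_{r>a}\omega(a,r)^2\|x_a-x_r\|^2\Big]\\
&\le\frac{(1-\theta)^{a+1}}\theta\Big(2+\frac1{\theta(a+1)}\Big)\sum_{r>a}\omega(a,r)(r-a)\,\bar\delta_{a,r,k}^2.
\end{align*}
Take expectations and sum over $k$, then $r$, then $a$. The total is at most $(4+2\log(1/\theta))\mathcal E/\theta^2$.

Next let $D_u=\sum_{\tau(u-1)<l\le u}\delta_l$. Since $\|x_r\|\le D_u$, the conditional variance of $Z_u$ is at most $\theta(1-\theta)^aD_u^2$. Its expected sum over $u\le k\le N$ is at most $\mathcal D=\sum_{u\le N}\E D_u^2$. We have $D_1=\delta_1$ and $D_{u+1}=(1-C_u)D_u+\delta_{u+1}$, with $C_u$ independent of $D_u$. Minkowski's inequality gives $\sqrt{\mathcal D}\le\sqrt{(1-\theta)\mathcal D}+\sqrt{\mathcal E}$, and so $\mathcal D\le4\mathcal E/\theta^2$.

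Restoring the index $j$ and adding over the nodes,
\[
\sum_{k\le N}\E\|\hat g_k-\nabla F(w_k)\|^2\le\frac{4(4+\log(1/\theta))}{n^2\theta^2}\sum_j\mathcal E_j=\frac{V^2}n\sum_j\mathcal E_j.
\]
Assumption A.1 completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:fault} (Fault-Tolerant Case)}

Let $e_k=\hat g_k-\nabla F(w_k)$ and $s_k=w_{k+1}-w_k$. In the norm defined by $H_k$,
\[
2\nabla F(w_k)^TH_k\hat g_k=\|\nabla F(w_k)\|_{H_k}^2+\|\hat g_k\|_{H_k}^2-\|e_k\|_{H_k}^2,\qquad\|s_k\|^2\le\alpha^2\mu_2\|\hat g_k\|_{H_k}^2.
\]
Smoothness therefore gives
\[
F(w_{k+1})\le F(w_k)-\frac{\alpha\mu_1}2\|\nabla F(w_k)\|^2+\frac{\alpha\mu_2}2\|e_k\|^2-\frac12\Big(\frac1{\alpha\mu_2}-L\Big)\|s_k\|^2.
\]
Our choice of $\alpha$ satisfies $\alpha\mu_2V^2L^2\le VL=1/(\alpha\mu_2)-L$. By Lemma~\ref{lem:fault}, the last two terms have a nonpositive expected sum over $k<N$. Hence $\sum_{k<N}\E\|\nabla F(w_k)\|^2\le2\Delta/(\alpha\mu_1)$, which is the claim. \qed

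\subsection{The Hard Instances}

From now on, $c$ and $C$ denote positive absolute constants whose values may change. Fix nonincreasing $C^\infty$ functions $\chi,\varphi,\Gamma:\R\to[0,1]$ such that:
\begin{itemize}
\item $\chi=1$ on $(-\infty,30]$, $\chi=0$ on $[100,\infty)$, and $|r\chi'(r)|\le1$ (possible since $\log\frac{100}{30}>1$);
\item $\varphi=1$ on $(-\infty,\frac18]$, $\varphi=0$ on $[\frac14,\infty)$, and $\varphi'<0$ in between;
\item $\Gamma=1$ on $(-\infty,\frac14]$ and $\Gamma=0$ on $[\frac34,\infty)$.
\end{itemize}

\emph{Stages.} A stage with $K$ locks has variables $x=(y,z_1,\dots,z_K)$ and keys $v_1,\dots,v_K$, where $y,z_i,v_i\in\R^D$. Set
\[
\varphi_i=\varphi(\|z_i-v_i\|),\qquad d_i=\Gamma(\varphi_i),\qquad
p_i=\Gamma\Big(\sum_{l<i}d_l\Big)-\Gamma\Big(\sum_{l\le i}d_l\Big),\qquad\chi_i=\chi(\|(y,z_i)\|).
\]
Lock $i$ is \emph{open} if $\varphi_i>\frac34$ and \emph{closed} if $\varphi_i<\frac14$. When every lock is open or closed, $p_i$ is the indicator of the first closed lock. For a large absolute constant $A$, chosen below, let
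\[
Q(x)=\tfrac12\|x\|^2-A\sum_i\varphi_i,\qquad W(x)=\tfrac12\sum_ip_i\chi_i\,\langle3v_i+z_i,\,y\rangle.
\]

\emph{The chain.} Let $1\le q\le\ell$ be powers of two, and let $J\ge1$. A \emph{period} consists of stages with one lock each and scales $q,2q,4q,\dots,\ell$, followed by a \emph{main stage} with $\ell/q$ locks and scale $q$. Concatenate $J$ periods, index the stages by $s$, and denote their scales by $\lambda_s$. Note that $1\le\lambda_s\le2\lambda_{s-1}$.

The variable of the problem is $w=(\lambda_sx_s)_s$, and we call its parts $\lambda_sy_s$ and $\lambda_sz_{s,i}$ \emph{blocks}. Let $\psi_s$ be the value of $\varphi_i$ at the last lock of stage $s-1$, with $\psi_1=1$. Define
\[
e_s=1-\Gamma(\psi_s),\qquad F_0(w)=\sum_s\lambda_s\big[Q_s(x_s)-e_sW_s(x_s)\big].
\]

\emph{The components.} For lock $i$ of stage $s$, put $a_{s,i}=e_sp_i\chi_i\in[0,1]$. For a main stage, also put
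\[
a_{s,0}=\big(1-\Gamma(3\psi_s)\big)\,\chi\big(q\|y_s\|/(4\ell)\big).
\]
If $a_{s,i}\ne0$, then $\psi_s>\frac14$ and $\|y_s\|<100$. Hence
\begin{equation}\label{eq:cover}
a_{s,i}\ne0\text{ for some }i\ge1\quad\Longrightarrow\quad a_{s,0}=1.
\end{equation}
Given noise vectors $\zeta_{j,s,i}\in\R^D$, we set $f_j=F_0-X_j$, where
\[
X_j(w)=\frac32\sum_{s\text{ main}}\Big\langle\ell\,a_{s,0}\,\zeta_{j,s,0}+q\sum_{i\ge1}a_{s,i}\,\zeta_{j,s,i},\ qy_s\Big\rangle.
\]

\begin{lemma}\label{lem:hard}
There are absolute constants $A$ and $c_0\in(0,1]$ for which the following holds. Suppose that $\ell\le c_0\sqrt n$ or that all noise vectors are zero. Suppose also that
\begin{equation}\label{eq:good}
\|v_{s,i}\|\le2\quad\text{and}\quad\Big\|\sum_jt_j\zeta_{j,s,i}\Big\|\le2\|t\|\qquad\text{for all }s,i\text{ and }t\in\R^n.
\end{equation}
Then Assumptions A.1--A.3 hold for the starting point $0$, with $L=C$, $\Delta=CJ\ell$ and $\kappa=1$. Moreover, $\|\nabla F(w)\|\ge\frac1{32}$ wherever the last lock of the chain is closed.
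\end{lemma}

\begin{proof}
\emph{Smoothness of a stage.} Let primes denote derivatives along a unit direction in $x$, whose $z_i$-part has norm $\delta_i$. The function $d_i$ is nonnegative and has a bounded Hessian, so $|d_i'|\le C\sqrt{d_i}\,\delta_i$ and $|d_i''|\le C\delta_i^2$. Write
\[
p_i=d_i\,\Theta\Big(\sum_{l<i}d_l,\ d_i\Big),\qquad\Theta(S,d)=-\int_0^1\Gamma'(S+td)\,dt.
\]
If $\sum_{l<i}d_l>\frac34$, then $p_i$ vanishes near $x$. The other indices form an initial segment on which $\sum d_i\le2$. On this segment $\sum|d_i'|\le C$, by the Cauchy--Schwarz inequality, and $\sum|d_i''|\le C$. The product rule now gives
\begin{equation}\label{eq:p}
\sum_i\big(|p_i|+|p_i'|+|p_i''|\big)\le C.
\end{equation}
Thus $W$ and its first two derivatives are bounded, independently of $K$, $D$ and $A$. The Hessian of $Q$ is block diagonal, with norm at most $1+CA$.

\emph{The gradient of $F_0$.} We claim that if the last lock is closed, then some block of $\nabla F_0$ has norm at least $\frac1{16}$. The block that belongs to lock $i$ of stage $s$ is
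\[
z_i-A\nabla\varphi_i-e_s\nabla_{z_i}W_s-(\lambda_{s+1}/\lambda_s)\,W_{s+1}\nabla_{z_i}e_{s+1},
\]
where the last term is absent in the final stage. If $\varphi_i\in[\frac14,\frac34]$, then $\|z_i\|\le3$ and $\|\nabla\varphi_i\|\ge c$, so this block has norm at least $cA-C$. Fix $A$ so that $cA-C\ge1$.

We may therefore assume that every lock is open or closed. Then all $d_i$, $p_i$ and $e_s$ are locally constant. Consider the first closed lock of the whole chain, with key $v$ and variables $u=(y,z)$. It has $e_s=p_i=1$, and the other weights $p_l$ of its stage vanish. The two corresponding blocks of $\nabla F_0$ form the gradient of
\[
\Phi(u)=\tfrac12\|u\|^2-A\varphi(\|z-v\|)-\tfrac12\chi(\|u\|)\langle3v+z,y\rangle.
\]
Let $r=\|u\|$. There are three cases.
\begin{itemize}
\item If $r<30$, then $\nabla_y\Phi=y-\frac12(3v+z)$ and $\nabla_z\Phi=z-\frac12y+\nu(z-v)$ for some $\nu\ge0$. Hence $\nabla_z\Phi+\frac12\nabla_y\Phi=(\frac34+\nu)(z-v)$. The lock is closed, so $\|z-v\|\ge\frac18$, and one of the two blocks has norm at least $\frac1{16}$.
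\item If $r\ge30$ and $\|z\|\le3$, then $\|y\|\ge29$ and $\langle y,\nabla_y\Phi\rangle\ge\|y\|^2-9\|y\|\ge20\|y\|$.
\item If $r\ge30$ and $\|z\|>3$, then the term with $\varphi$ vanishes locally, and
\[
\langle u,\nabla\Phi\rangle\ge r^2-(3r+r^2/2)-(3r+r^2/4)\ge3r/2.
\]
\end{itemize}
This proves the claim.

\emph{Smoothness and gap of $F_0$.} Consider a direction in $w$ whose part in stage $s$ has norm $\delta_s$. The second derivative of the $s$-th term of $F_0$ is at most
\[
C\lambda_s(\delta_{s-1}/\lambda_{s-1}+\delta_s/\lambda_s)^2\le C(\delta_{s-1}^2+\delta_s^2)
\]
in absolute value. Hence $\|\nabla^2F_0\|\le C$. We have $F_0(0)\le0$, and a stage with $K$ locks contributes at least $-CK\lambda_s$. The sum of $K\lambda_s$ over a period is at most $3\ell$, so $F_0\ge-CJ\ell$.

\emph{The noise.} For $t\in\R^n$, the function $\sum_jt_jX_j$ has the same form as $X_j$, with noise vectors of norm at most $2\|t\|$. Each main stage $s$ contributes two terms. The first is $\ell^2$ times a function of $(x_{s-1},qy_s/\ell)$, which are blocks of $w$ divided by $\ell$. The second is $q^2$ times a function of $(x_{s-1},x_s)$, which are blocks of $w$ divided by $\ell$ or $q$. By the cutoffs and \eqref{eq:p}, both functions and their first two derivatives are bounded by $C\|t\|$.

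In the variable $w$, the contribution of a main stage therefore has value, gradient and Hessian bounded by $C\ell^2\|t\|$, $C\ell\|t\|$ and $C\|t\|$. Different main stages involve disjoint blocks, so $\|\nabla^2\sum_jt_jX_j\|\le C\|t\|$.

Taking $t$ to be a coordinate vector gives A.1. Taking $t_j=\sigma_j$ gives
\[
\E\sup_w\Big\|\nabla^2\sum_j\sigma_jf_j(w)\Big\|\le C\,\E\Big|\sum_j\sigma_j\Big|+C\sqrt n\le C\sqrt n,
\]
which implies A.3 with $\kappa=1$ once the constant $L$ is large enough. Finally take $t_j=1/n$. Every block of $\nabla F-\nabla F_0$ has norm at most $C\ell/\sqrt n\le\frac1{32}$ if $c_0$ is small, and $|F-F_0|\le CJ\ell^2/\sqrt n\le CJ\ell$. This gives A.2 and the bound on $\|\nabla F\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} (Lower Bound)}

By translation, we may take the starting point to be $0$. Let the keys and noise vectors be the columns of a matrix $\Xi$ with $D$ rows and independent $\mathcal N(0,1/D)$ entries. We let $D\to\infty$ while all other parameters, including the number $N$ of rounds, stay fixed. Then \eqref{eq:good} holds with probability tending to one. For a column $v$ of $\Xi$, write $[v]$ for the coordinate vector with $\Xi[v]=v$.

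\emph{Step 1: A simulated oracle.} The simulation keeps two subspaces $\mathcal A$ and $\mathcal Y$, both initially zero. It has revealed $\Xi a$ for all $a\in\mathcal A$ and $\Xi^Ty$ for all $y\in\mathcal Y$. An initial segment of the keys is \emph{exposed}, and $[v]\in\mathcal A$ for each exposed key. The first key that is not exposed is called \emph{current}.

The simulation answers a query as if $\varphi_i$ were identically zero for every lock whose key is not exposed. With this convention, all coefficients $a_{s,i}$ are known functions of $w$. The coefficient of every key after the current one is zero, since either $p_i$ or $e_s$ vanishes. Also $a_{s,0}=0$ until the last key of stage $s-1$ is exposed. Up to a known function, $f_j$ equals
\[
-\frac32\sum_s\lambda_s\langle\Xi a^{j,s}(w),y_s\rangle,\qquad
a^{j,s}=\sum_{i\ge1}a_{s,i}\big([v_{s,i}]+q[\zeta_{j,s,i}]\big)+\ell\,a_{s,0}[\zeta_{j,s,0}],
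\]
where the noise terms are present only in main stages.

When a batch $S$ is queried at $w$, the simulation adds every $y_s$ to $\mathcal Y$ and every $a^{j,s}(w)$ with $j\in S$ to $\mathcal A$. This determines the requested values and gradients. If the current key $v$ now satisfies $\operatorname{dist}([v],\mathcal A)<\frac12$, it is exposed, and $[v]$ is added to $\mathcal A$. The coordinate vectors of all later keys are orthogonal to $\mathcal A$. Thus at most one key is exposed per round, and at the start of every round each unexposed key has $\operatorname{dist}([v],\mathcal A)\ge\frac12$.

\emph{Step 2: The simulation is faithful.} We use Gaussian conditioning, as in \cite{bayati}. Each revealed number is a linear functional of $\Xi$, chosen from the earlier revealed numbers and from independent randomness. By induction, the projection of $\Xi$ orthogonal to these functionals is conditionally distributed like the same projection of an independent copy $\Xi'$. In our case that projection is $P_{\mathcal Y}^\perp\Xi'P_{\mathcal A}^\perp$. An unexposed key $v$ is therefore conditionally Gaussian with covariance
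\[
\operatorname{dist}([v],\mathcal A)^2\,P_{\mathcal Y}^\perp/D.
\]
The dimension of $\mathcal Y$ is at most $N$ times the number of stages, which is below $D/2$ for large even $D$. Among balls of a given radius, a Gaussian measure gives the most mass to the one centered at its mean. So for any $z$ chosen by the method, the conditional probability that $\|z-v\|\le\frac14$ is at most the probability that a chi-square variable with $D/2$ degrees of freedom is at most $D/4$. This tends to zero.

By a union bound, with probability tending to one, neither a query nor the output $\hat w$ has $\|z_i-v_i\|\le\frac14$ for a key that is unexposed at that time. On this event the true and simulated runs coincide. If the last key has not been exposed, the last lock is closed at $\hat w$.

\emph{Step 3: A main stage is slow within one epoch.} Suppose that all keys of a main stage $s$ become exposed, and that the rounds in which they are current lie in a single epoch. Suppose that its $i$-th key is current for $N_i$ rounds. Divide the examples evaluated in these $N_i$ rounds into two sets. The set $\mathcal S$ contains those that occur in only one batch of the epoch, and $\mathcal O$ contains the others. By admissibility, $|\mathcal S|\le bN_i$ and $|\mathcal O|\le2mN_i$. For $j\in\mathcal S$, let $w^j$ be the point at which $j$ is evaluated in this epoch. Define
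\[
h=[v_{s,i}]-\frac1q\sum_{j\in\mathcal O}[\zeta_{j,s,i}]-\frac1\ell\sum_{j\in\mathcal S}a_{s,i}(w^j)\,[\zeta_{j,s,0}].
\]
We claim that $h$ is orthogonal to $\mathcal A$ just before $v_{s,i}$ is exposed. It is orthogonal to the coordinate vectors of the exposed keys, and to $a^{j,s'}$ for $s'\ne s$. For the vectors $a^{j,s}$ there are three cases.
\begin{itemize}
\item If $j\in\mathcal O$, then $\langle h,a^{j,s}\rangle=a_{s,i}-a_{s,i}=0$ at every query.
\item If $j\in\mathcal S$, then at $w^j$ the inner product is $a_{s,i}(1-a_{s,0})$, which is zero by \eqref{eq:cover}. All earlier evaluations of $j$ took place in earlier epochs. At that time the last key of stage $s-1$ was not exposed, so $a^{j,s}=0$.
\item If $j$ is in neither set, then $a_{s,i}=0$ at all evaluations of $j$ so far, and $h$ involves no noise vector of $j$.
\end{itemize}
Since $\langle h,[v_{s,i}]\rangle=1$, we obtain $\operatorname{dist}([v_{s,i}],\mathcal A)\ge1/\|h\|$. Exposure therefore requires $\|h\|^2>4$, and so $N_i(b/\ell^2+2m/q^2)>3$. Adding over the $\ell/q$ keys, the stage takes at least
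\begin{equation}\label{eq:slow}
\frac{3\ell/q}{b\,(1/\ell^2+2o/q^2)}
\end{equation}
rounds.

\emph{Step 4: The main term.} Let $\Lambda=n/\Psi=\max\{n^{1/3},n^{1/2}o^{1/4}\}\le\sqrt n$, and suppose for now that $c_0\Lambda\ge1$. Let $\ell$ be the largest power of two not exceeding $c_0\Lambda$. Let $q$ be the smallest power of two that is at least $\max\{1,\ell\sqrt o\}$. Then $q\le\ell$. Since $\Lambda^3\ge n$ and $\Lambda^2\ge n\sqrt o$, the quantity \eqref{eq:slow} is at least
\[
\frac{\ell^3}{qb}\ge\frac{\min\{\ell^3,\ \ell^2/\sqrt o\}}{2b}\ge\frac{cn}b.
\]
The main stages occupy disjoint intervals of rounds. Each completed one either contains the boundary between two epochs or takes at least $cn/b$ rounds. Epochs have at least $n/b$ rounds, so at most $CNb/n$ main stages are completed in $N$ rounds. Hence the last key is not exposed if $N<cJn/b$. By Step 2 and Lemma~\ref{lem:hard}, we then have $\|\nabla F(\hat w)\|\ge\frac1{32}$ with probability tending to one.

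Let $L_0$ be the smoothness constant in Lemma~\ref{lem:hard}. Replace $f_j(w)$ by $(L\rho^2/L_0)f_j(w/\rho)$, where $\rho=128L_0\eps/L$. The new problem satisfies A.1 and A.3 with the given $L$ and $\kappa=1$. The lower bound on the gradient becomes $4\eps$, and the gap is at most $CJ\ell\eps^2/L$. We may therefore take $J=\lfloor cT/\ell\rfloor$.

Suppose that $J\ge1$. Then $Jn/b\ge cT\Psi/b$. If $N<cT\Psi/b$ with $c$ small enough, and $D$ is large, the mean of $\|\nabla F(\hat w)\|$ conditional on \eqref{eq:good} exceeds $\eps$. Thus some fixed $\Xi$ satisfying \eqref{eq:good} gives $\E\|\nabla F(\hat w)\|>\eps$.

\emph{Step 5: The other terms.} For the term $T$, use the same construction with $\ell=q=1$, $J=\lfloor cT\rfloor$ and no noise vectors. At most one key is exposed per round, so $\Omega(T)$ rounds are needed when $T_0$ is large.

For the term $n/b$ we use a standard example in dimension one. Let $f_j(w)=Lw^2/2$, and add $\pm n\sqrt{2L\Delta}\,w$, with a uniform sign, to one uniformly chosen component. Assumptions A.1--A.3 hold with $\kappa=1$. In at most $n/(2b)$ rounds, this component is missed with probability at least $\frac12$, and in that case $\hat w$ is independent of the sign. So $\E|F'(\hat w)|\ge\frac12\sqrt{2L\Delta}>\eps$ when $T>2$.

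These two bounds also cover the cases excluded in Step 4. If $c_0\Lambda<1$, then $n\le\Lambda^3$ is bounded, and $T\Psi/b=O(T)$. If $J=0$, then $T=O(\Lambda)$, and $T\Psi/b=O(n/b)$. Taking the instance that corresponds to the largest of the three terms completes the proof. \qed

\end{document}
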